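# A Right-Inverse Proof of the Convergence Rate of Parsimonious Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Xu, Haeffele, Li and Vidal bound the convergence rate of gradient descent for flow matching between two mixtures of Gaussians. Their bound involves a product of two weighted sums, which they obtain through a chain of eigenvalue comparisons and a harmonic-mean lemma. We prove their theorem in full, with the same constants and no auxiliary lemma. The covariance of the interpolant has a rectangular factor with an explicit right inverse, and the two sums bound the squared norms of these two matrices. We also examine their second theorem, which compares a mixture latent with an isotropic one. Its condition-number inequality is false as stated, and we replace it with a necessary and sufficient condition.

**Keywords:** Flow Matching · Gaussian Mixtures · Condition Numbers

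## 1 Introduction

Flow matching (FM) [9] fits a velocity field by regression along paths that join latent samples to data samples. The latent distribution therefore affects how hard the regression is. Parsimonious Flow Matching, due to Ding et al. [4], takes the latent to be a mixture of Gaussians (MoG). Related designs appear in [8, 10].

The main theoretical result of [4], its Theorem 1, bounds the rate of gradient descent (GD) for a linear velocity field in terms of the individual modes. Its proof splits the covariance into within-class and between-class parts and estimates the extreme eigenvalues. It then calls on two lemmas, one about harmonic means of eigenvalues and one about the dynamics of least squares. We know of no other proof. A second result, Theorem 2 of [4], compares two latents in a symmetric two-mode model. This note addresses two questions:

(Q1) Is there a direct reason for the product form of the bound in the main theorem?

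(Q2) In the two-mode model, exactly when is the MoG latent better conditioned?

**Contributions.**

- *A shorter proof* (§3.2, §B.1): We exhibit matrices $U,V$ with $UU^\top=\Sigma_t$ and $VU^\top=I$, where $\Sigma_t$ is the covariance of the interpolant. The bound of [4] is the inequality $\kappa(\Sigma_t)\le\|U\|^2\|V\|^2$, with each norm estimated block by block.
- *A correction* (§3.3, §B.2): We answer Q2. Two of the three conclusions of [4, Theorem 2] hold. The third fails, even for the parameters offered as an example in [4].

## 2 Preliminary

Let $(x_0,x_1)$ be a coupling of a latent distribution $q_0$ and a data distribution $q_1$ on $\mathbb R^d$. The interpolant and its velocity are

$$x_t=(1-t)x_0+tx_1,\qquad y=x_1-x_0,\qquad t\in[0,1].$$

The coupling has cost $\mathcal J=\mathbb E\|y\|^2$. The least cost over all couplings is $\mathcal W_2^2(q_0,q_1)$, and a minimizer is an optimal transport (OT) coupling.

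**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\|X\|^2=\|XX^\top\|=\|X^\top X\|$ and $\|XY\|_F\le\|X\|_F\|Y\|$. For a positive definite matrix, $\kappa=\lambda_{\max}/\lambda_{\min}$. Finally, $\Sigma_t=\operatorname{Cov}(x_t)$ and $\Sigma_{yt}=\operatorname{Cov}(y,x_t)$.

## 3 Theoretical Analysis of FM Training

We fix the optimization problem (§3.1), state the main theorem (§3.2), and then compare the two latents (§3.3).

### 3.1 Problem Setup

We keep the standing assumption of [4, §4] that $\mathbb Ex_0=\mathbb Ex_1=0$. At a fixed time $t$, the loss, the GD iteration and the step size used there are

$$\mathcal L_t(A)=\mathbb E\|Ax_t-y\|^2,\qquad A_t^{(k+1)}=A_t^{(k)}-\eta_t\nabla\mathcal L_t(A_t^{(k)}),\qquad \eta_t=\frac1{\lambda_{\min}(\Sigma_t)+\lambda_{\max}(\Sigma_t)}. \tag{1}$$

The initial matrix $A_t^{(0)}\in\mathbb R^{d\times d}$ is arbitrary.

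### 3.2 MoG as Data and Latent Distributions

A label $z\in\{1,\dots,C\}$ takes the value $c$ with probability $\pi_c\ge0$. Given $z=c$,

$$x_0\sim\mathcal N(\mu_0^c,\Sigma_0^c),\qquad x_1=B_cx_0, \tag{2}$$

where $\Sigma_0^c$ and $B_c$ are symmetric positive definite. This is the class-conditional OT model of [4, §4.3].[^1]

[^1]: The optimality of $x_1=B_cx_0$ within a class is classical [7]. For fixed marginals, the cost differs by a constant from $\mathbb E\|B_c^{1/2}x_0-B_c^{-1/2}x_1\|^2$, which vanishes exactly for this coupling.

Put $\Delta_c=B_c-I$ and $\delta_t^c=(I+t\Delta_c)\mu_0^c$. Since the global mean is zero, $\delta_t^c$ is the offset of the $c$-th mode at time $t$. Let $G_t$ be the $C\times C$ matrix with entries $\sqrt{\pi_i\pi_j}\,\langle\delta_t^i,\delta_t^j\rangle$.

**Theorem 1 (Ding et al. [4, Theorem 1]).** *In the model (2), for every $t\in[0,1]$,*

$$\Sigma_t=\sum_c\pi_c\Big((I+t\Delta_c)\Sigma_0^c(I+t\Delta_c)^\top+\delta_t^c(\delta_t^c)^\top\Big), \tag{3}$$

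$$\Sigma_{yt}=\sum_c\pi_c\Big(\Delta_c\Sigma_0^c(I+t\Delta_c)^\top+(\delta_1^c-\delta_0^c)(\delta_t^c)^\top\Big). \tag{4}$$

*Suppose also that $\|\Delta_c\|<1$ for all $c$, and set*

$$\kappa_t^{\rm up}=\Big(\sum_c\pi_c\|\Sigma_0^c\|(1+t\|\Delta_c\|)^2+\|G_t\|\Big)\Big(\sum_c\frac{\pi_c}{\lambda_{\min}(\Sigma_0^c)(1-t\|\Delta_c\|)^2}\Big),\qquad \rho_t=\frac{\kappa_t^{\rm up}-1}{\kappa_t^{\rm up}+1}.$$

*Then $\mathcal L_t$ has a unique minimizer $A_t^*$, with value $\mathcal L_t^*$, and for all $k\ge0$ the iterates (1) satisfy*

$$\|A_t^{(k)}-A_t^*\|_F\le\rho_t^k\,\|A_t^{(0)}-A_t^*\|_F, \tag{5}$$

$$\mathcal L_t(A_t^{(k)})-\mathcal L_t^*\le\rho_t^{2k}\big(\mathcal L_t(A_t^{(0)})-\mathcal L_t^*\big). \tag{6}$$

The proof is in §B.1. The idea is that each mode of $x_t$ is a shifted image of white noise under an invertible matrix $K_c$. Placing the blocks $\sqrt{\pi_c}K_c$ side by side, followed by the weighted offsets, gives a factor of $\Sigma_t$. Inverting each $K_c$ and ignoring the offsets gives a right inverse of that factor, because $\sum_c\pi_c=1$.

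**Connection with [4].** The proof in [4] is also elementary. The table lists the steps that are no longer needed.

| Task | Proof in [4] | Proof in §B.1 |
|---|---|---|
| Covariance formulas | Conditional moments, then the law of total covariance | Multiply out one representation |
| Smallest eigenvalue | Drop the between-class part, then apply Lemma 4 (semidefinite ordering, eigenvalue monotonicity, AM–HM inequality) | The identity $VU^\top=I$ |
| The two rates | Lemma 3 (trace expansions and an eigenbasis formula for the loss) | One norm inequality for both |

The second row is the change of method, and it explains why a harmonic mean appears. The other two rows are economical forms of standard arguments. The largest eigenvalue is bounded by the triangle inequality, as in [4].

*Remark 1.* The proof uses only the first two moments of each mode, so (2) need not be Gaussian. The assumption $\|\Delta_c\|<1$ is used only in the last inequality of (12). Without it, (5) and (6) hold with $\kappa_t^{\rm up}$ replaced by the preceding product in (12).

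### 3.3 Comparison between Different Latent Distributions

Let $s$ be a uniform random sign and let $g\sim\mathcal N(0,I)$ be independent of $s$. For collinear means, the mode-wise affine coupling of [4, Definition 1] is

$$x_1=s\mu+\rho g,\qquad x_0=rs\mu+\rho'g,\qquad r\ge0,\quad\rho,\rho'>0. \tag{7}$$

The standard Gaussian (SG) latent is the case $(r,\rho')=(0,1)$, so one computation covers both latents. As in [4], let $\bar\kappa=\kappa\big(\int_0^1\Sigma_t\,dt\big)$, and let $\bar{\mathcal L}^{(0)}=\mathcal J$ be the loss at zero initialization.

**Theorem 2 (Exact Comparison).** *In the model (7), let $d\ge2$ and $m=\|\mu\|>0$.*

*(a) $\bar\kappa_{\rm MoG}\le\bar\kappa_{\rm SG}$ if and only if*

$$(r+r^2)(\rho^2+\rho+1)\le(\rho'-1)(\rho+\rho'+1). \tag{8}$$

*(b) $\bar{\mathcal L}^{(0)}_{\rm MoG}\le\bar{\mathcal L}^{(0)}_{\rm SG}$ if and only if $d\big((\rho'-\rho)^2-(\rho-1)^2\big)\le r(2-r)m^2$.*

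*(c) Suppose $r\le r_0<1$ and $\max\{1,\rho,\rho'\}\le b$. If $\gamma:=\frac{2b}{(1-r_0)^2m}\le\frac12$, then $\mathcal J\le(1+2\gamma)\mathcal W_2^2(q_0,q_1)$ for both latents.*

The proof is in §B.2. For comparison, [4, Theorem 2] assumes that $\rho,\rho'$ are bounded, that $m\gtrsim\epsilon^{-1}$, and that

$$\rho>1,\qquad\rho<\rho'<2\rho-1,\qquad0\le r\le\min\Big\{\frac12,\frac{4\rho(\rho-1)}{\rho^2+\rho+1}\Big\}. \tag{9}$$

It concludes that $\mathcal J\le(1+O(\epsilon))\mathcal W_2^2$, that $\bar{\mathcal L}^{(0)}_{\rm MoG}\le\bar{\mathcal L}^{(0)}_{\rm SG}$, and that $\bar\kappa_{\rm MoG}\le\bar\kappa_{\rm SG}$. The first conclusion, read as $\epsilon\to0$, follows from (c). The second follows from (b), whose left side is negative under (9). The third is false.

**Example.** Take $r=0.5$, $\rho=1.4$ and $\rho'=1.47$, as in [4, §4.4]. These values satisfy (9), since $2.24/4.36>1/2$. The left side of (8) is $3.27$ and the right side is $1.8189$. Hence $\bar\kappa_{\rm MoG}>\bar\kappa_{\rm SG}$ for every $\mu\ne0$, however large.

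At the value $m^2=0.4$ used in [4], the two condition numbers are approximately $1.113$ and $1.092$. The closed forms in equations (94) and (97) of [4] give these same values, although its §C.1 reports $1.112$ and $1.167$.

*Remark 2.* All three conclusions hold if the condition on $r$ in (9) is replaced by

$$0\le r\le\min\Big\{\frac12,\frac{2(2\rho+1)(\rho-1)}{3(\rho^2+\rho+1)}\Big\}.$$

Indeed, $r+r^2\le3r/2$, so the left side of (8) is at most $(\rho-1)(2\rho+1)$. The right side exceeds this because $\rho'>\rho>1$. The threshold in (9) is what this calculation gives at the opposite endpoint, $\rho'=2\rho-1$.

## 4 Conclusion

The convergence bound of [4] follows from a factorization of $\Sigma_t$ and a right inverse that can be written down by inspection. In the two-mode model, the MoG latent is at least as well conditioned as the isotropic one exactly when (8) holds.

**Limitations and future work.** As in [4], the results concern linear velocity fields and the population loss. Our right inverse ignores the mean offsets. One that uses them could give better bounds when the offsets span directions in which the modes are nearly degenerate.

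## Organization of the Appendix

- §A records the origin of the ideas used.
- §B proves both theorems, without invoking any result from §A or from [4].

## A Review of Prior Art

**Conditioning in FM.** Theorem 1 and both models are due to Ding et al. [4]. The closest other analysis we know is that of Ahamed et al. [1], who also relate the GD rate to $\kappa(\Sigma_t)$. They use an independent standard Gaussian latent and treat mixtures one component at a time, so their results do not give Theorem 1. The excess-loss identity and error recursion in §B.1 appear in both papers. They belong to the classical analysis of GD on a quadratic, also known as Richardson iteration; see [11] for the rate.

**Right inverses.** Bounding a smallest singular value through a one-sided inverse is a standard device. In the theory of frames [5], it says that an upper bound for a dual frame yields a lower frame bound. The same idea underlies stable space splittings [12]. Our contribution is to observe that $\kappa_t^{\rm up}$ is a bound of this kind.

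**Transport between mixtures.** Mode-wise couplings and their gap to $\mathcal W_2$ are studied in [2, 3]. The coordinatewise estimate in §B.2 is the commuting case of Gelbrich's covariance bound [6], which [4] also uses.

## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Fix $t$, and put $S_c=(\Sigma_0^c)^{1/2}$ and $K_c=(I+t\Delta_c)S_c$. Each $K_c$ is invertible, since $I+t\Delta_c=(1-t)I+tB_c\succ0$.

**Covariances.** Given $z$, the vector $g=S_z^{-1}(x_0-\mu_0^z)$ has mean $0$ and covariance $I$. By (2),

$$x_t=K_zg+\delta_t^z,\qquad y=\Delta_zS_zg+(\delta_1^z-\delta_0^z). \tag{10}$$

Multiply out $\mathbb E[x_tx_t^\top]$ and $\mathbb E[yx_t^\top]$. The terms linear in $g$ vanish, leaving (3) and (4).

**Condition number.** Let $D$ have columns $\sqrt{\pi_c}\,\delta_t^c$, so that $D^\top D=G_t$. Define

$$U=\big[\sqrt{\pi_1}K_1\ \cdots\ \sqrt{\pi_C}K_C\ \ \ D\big],\qquad V=\big[\sqrt{\pi_1}K_1^{-\top}\ \cdots\ \sqrt{\pi_C}K_C^{-\top}\ \ \ 0\big]. \tag{11}$$

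Then $UU^\top=\Sigma_t$ by (3), and $VU^\top=\sum_c\pi_cI=I$. Every unit vector $v$ therefore satisfies $1\le\|V\|\,\|U^\top v\|$, so $v^\top\Sigma_tv=\|U^\top v\|^2$ lies between $\|V\|^{-2}$ and $\|U\|^2$. Thus $\Sigma_t\succ0$, and

$$\kappa(\Sigma_t)\le\|UU^\top\|\,\|VV^\top\|\le\Big(\sum_c\pi_c\|K_c\|^2+\|G_t\|\Big)\Big(\sum_c\pi_c\|K_c^{-1}\|^2\Big)\le\kappa_t^{\rm up}. \tag{12}$$

The middle step is the triangle inequality. The last step holds because $I+t\Delta_c$ scales lengths by a factor between $1-t\|\Delta_c\|>0$ and $1+t\|\Delta_c\|$, while $\|S_c\|^2=\|\Sigma_0^c\|$ and $\|S_c^{-1}\|^2=1/\lambda_{\min}(\Sigma_0^c)$.

**Rates.** Set $A_t^*=\Sigma_{yt}\Sigma_t^{-1}$. Then $\mathbb E[(A_t^*x_t-y)x_t^\top]=0$, so for every matrix $E$,

$$\mathcal L_t(A_t^*+E)=\mathcal L_t(A_t^*)+\mathbb E\|Ex_t\|^2=\mathcal L_t(A_t^*)+\|E\Sigma_t^{1/2}\|_F^2. \tag{13}$$

Hence $A_t^*$ is the unique minimizer, and the gradient at $A_t^*+E$ is $2E\Sigma_t$. The errors $E_k=A_t^{(k)}-A_t^*$ thus satisfy $E_k=E_0Q^k$, where $Q=I-2\eta_t\Sigma_t$. The matrix $Q$ is symmetric with extreme eigenvalues $\pm\frac{\kappa(\Sigma_t)-1}{\kappa(\Sigma_t)+1}$, so (12) gives $\|Q\|\le\rho_t$. For any $P$ commuting with $\Sigma_t$,

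$$\|E_kP\|_F=\|E_0PQ^k\|_F\le\rho_t^k\|E_0P\|_F.$$

Taking $P=I$ gives (5). Taking $P=\Sigma_t^{1/2}$ and squaring gives (6), by (13). ∎

### B.2 Proof of Theorem 2

*Proof.* By (7), $x_t=(t+(1-t)r)\,s\mu+(t\rho+(1-t)\rho')\,g$. Integrating its covariance over $t$ gives

$$3\int_0^1\Sigma_t\,dt=(1+r+r^2)\mu\mu^\top+(\rho^2+\rho\rho'+\rho'^2)I.$$

Since $d\ge2$ and $y=(1-r)s\mu+(\rho-\rho')g$,

$$\bar\kappa=1+\frac{(1+r+r^2)m^2}{\rho^2+\rho\rho'+\rho'^2},\qquad\bar{\mathcal L}^{(0)}=\mathcal J=(1-r)^2m^2+d(\rho-\rho')^2. \tag{14}$$

Comparing these with their values at $(r,\rho')=(0,1)$ proves (a) and (b).

For (c), let $(\tilde x_0,\tilde x_1)$ be any coupling of $q_0$ and $q_1$. Apply the Cauchy–Schwarz inequality to each coordinate in an orthonormal basis containing $\mu/m$:

$$\mathbb E\langle\tilde x_0,\tilde x_1\rangle\le\sqrt{(r^2m^2+\rho'^2)(m^2+\rho^2)}+(d-1)\rho\rho'.$$

The radicand equals $(rm^2+\rho\rho')^2+m^2(\rho'-r\rho)^2$. Therefore

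$$\mathbb E\langle\tilde x_0,\tilde x_1\rangle\le rm^2+d\rho\rho'+m|\rho'-r\rho|=\mathbb E\langle x_0,x_1\rangle+m|\rho'-r\rho|.$$

The two couplings have the same marginals, so their costs differ only through these inner products. It follows that

$$\mathcal J-\mathcal W_2^2\le2m|\rho'-r\rho|\le2mb\le\gamma\mathcal J,$$

where the last step uses $\mathcal J\ge(1-r_0)^2m^2$ from (14). Since $\gamma\le\frac12$, we obtain $\mathcal J\le(1-\gamma)^{-1}\mathcal W_2^2\le(1+2\gamma)\mathcal W_2^2$. The pair $(r,\rho')=(0,1)$ satisfies the same hypotheses, so the SG latent is covered as well. ∎
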